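# Splitting Shortest Paths in Conservative Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that in an undirected graph with no negative cycle, every shortest path between distinct nodes has an edge whose deletion leaves two shortest paths. This yields a polynomial algorithm for optimal T-joins and perfect matchings that only concatenates, switches and compares edge sets. Both results hold when the weights are replaced by any total order on edge sets that satisfies the cancellation condition of length four, even if no weight function induces it. With cancellation of length three, which is de Finetti's axiom, optimal families of joins still have a nested structure of odd cycles, but the splitting theorem fails.

## 1 Conservative Graphs and Cancellative Orders

In this paper we ask whether optimal joins can be found just by putting joins together and comparing them, and what the comparisons must satisfy. The question comes from the algorithm *Improve* of Conforti and Rizzi [3]. Two of its three operations, *Clean* and *Switch*, make sense for an order on edge sets. The third, *Contract*, shrinks the graph, and its weighted version does arithmetic on the weights.

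Throughout, $G=(V,E)$ is a connected loopless multigraph with $n$ nodes and $m$ edges. A *$T$-join* is an edge set whose set of odd-degree nodes is $T$. An *$xy$-join* is a $(\{x\}\Delta\{y\})$-join, and an *$abcd$-join* is defined in the same way, so the nodes named need not be distinct. Paths are simple and may consist of one node. The subpath of $P$ between $x$ and $y$ is $P[x,y]$. Edge sets are identified with their incidence vectors, so $A+B$ counts common edges twice.

For $w:E\to\mathbb R$, the pair $(G,w)$ is *conservative* if no cycle has negative weight. A shortest path from $x$ to $y$ is then an $xy$-join of minimum weight.

Subpaths of shortest paths need not be shortest. Take the complete graph on $a,p,q,b$, delete $ab$, and give weight $-1$ to $ap,qb$ and weight $+1$ to the other edges. This pair is conservative, and its only shortest path from $a$ to $b$ is $apqb$. Neither $apq$ nor $pqb$ is shortest. So this path cannot be split at an end edge, as in the Bellman–Ford recursion, or at an inner node, as in the Floyd–Warshall recursion. The following form of Bellman's principle does survive.

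**Theorem 1.1** *Let $P$ be a shortest path between distinct nodes $a,b$ of a conservative pair. Then $P$ has an edge $uv$, with $u$ nearer to $a$, such that $P[a,u]$ and $P[v,b]$ are shortest paths in $(G,w)$.*

Now let $\prec$ be a total order on the subsets of $E$. A list of comparisons $A_1\preceq B_1,\dots,A_k\preceq B_k$ is *balanced* if $\sum A_i=\sum B_i$. The order is *$k$-cancellative* if every balanced list of at most $k$ comparisons consists of equalities.

These conditions go back to Kraft, Pratt and Seidenberg [9]. For $k=2$ and $k=3$ the condition is equivalent to de Finetti's axiom: adding the same new edges to two sets preserves their order. An order induced by a weight function is $k$-cancellative for all $k$. However, no fixed $k$ forces an order to come from weights, see Fishburn [6].

The *optimal* $T$-join is the $\prec$-least one, and $\prec$ is *conservative* if the optimal $\emptyset$-join is empty. In a conservative 2-cancellative order the optimal $xy$-join $J$ is a path, since a cycle $C\subseteq J$ would give the balanced list $\emptyset\prec C$, $J\preceq J-C$.

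**Theorem 1.2** *Let $\prec$ be conservative and 4-cancellative, and let $P$ be the optimal path between distinct nodes $a,b$. Let $u$ be the last node of $P$ before $b$ such that $P[a,u]$ is optimal, and let $v$ be the next node. Then $P[v,b]$ is optimal.*

*On the other hand, a graph with seven nodes has a conservative 3-cancellative order and an optimal path with four edges, none of which leaves two optimal paths when deleted.*

**Theorem 1.3** *Given a comparison oracle for a 4-cancellative order, conservative or not, and an even set $T\subseteq V$, the optimal $T$-join can be found in polynomial time with $\mathcal O(n^4m)$ comparisons. The same holds for the least perfect matching, if $G$ has one.*

For weights, the classical methods [5] use dual variables and blossoms. Shortest paths from one root are described by a theorem of Sebő [11] and by the generalized shortest-path tree of Gabow and Sankowski [8]. Gabow [7] computes them in time $\mathcal O(n(m+n\log n))$, which is much faster than our algorithm. These methods need numbers.

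Cohen-Addad et al. [2] study optimization by comparisons. They obtain polynomial query bounds for all set systems and polynomial time for bipartite matchings, in a model where the answers come from hidden weights. Theorem 1.3 does not assume that such weights exist.

Decompositions into a path, an edge and a path also occur in the restoration lemma for nonnegative weights [1] and at the bridges of Micali and Vazirani [10]. We have not found Theorem 1.1 in the literature, nor an algorithm for nonbipartite matching under orders not induced by weights.

Section 2 proves Theorem 1.1 and Section 3 gives the algorithm. For weights, these two sections are a complete proof that optimal $T$-joins can be found in polynomial time. Section 4 describes optimal families of joins for all 3-cancellative orders, and Section 5 uses this description to prove Theorem 1.2.

## 2 Exchange and Split

### 2.1 Exchange

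The next lemma is standard. It is the form for joins of the exchange behind Tutte's Pfaffian identity, see [12, Section 1.1], and behind valuated $\Delta$-matroids [4].

**Lemma 2.1** *Every $abcd$-join is the disjoint union of two joins that pair up $a,b,c,d$. If $X$ is an $ab$-join and $Y$ is a $cd$-join, then $X+Y=X'+Y'$, where $X',Y'$ are one of the following:*

*(i) an $\emptyset$-join and an $abcd$-join;*

*(ii) an $ac$-join and a $bd$-join;*

*(iii) an $ad$-join and a $bc$-join.*

*Proof:* An $abcd$-join $K$ contains an $at$-join $U$ for some $t\in\{b,c,d\}$. Indeed, if $a$ equals one of these nodes, take $U=\emptyset$. Otherwise $a$ has odd degree in $K$, and its component contains another node of odd degree. The sets $U$ and $K-U$ prove the first claim. For the second, choose $U$ in $K=X\Delta Y$ and take $X\Delta U$ and $Y\Delta U$. □

### 2.2 Split

Let $(G,w)$ and $P$ be as in Theorem 1.1. Increase all weights slightly, so that they become linearly independent over $\mathbb Q$ and each edge outside $P$ gains more than all of $P$ does. The pair stays conservative and $P$ stays shortest. If the increases are small enough, shortest paths for the new weights are shortest for the old ones. So we may assume that integer vectors of equal weight are equal.

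Write $\lambda(x,y)$ for the distance in $(G,w)$, and put $h(x)=\lambda(a,x)-\lambda(b,x)$. A node $x$ of $P$ is *left* if $P[a,x]$ is shortest, and *right* if $P[x,b]$ is shortest.

**Lemma 2.2** *If an edge $f=uv$ of $P$ has an end that is neither left nor right, then $h(u)=h(v)$.*

*Proof:* Let $u$ be nearer to $a$, and let $P_1=P[a,u]$, $P_2=P[v,b]$. Let $\tau$ be the distance in $G-f$, possibly infinite. For every node $r$,

$$\lambda(r,u)=\min\{\tau(r,u),\ \tau(r,v)+w(f)\},\tag{1}$$

and likewise with $u,v$ interchanged. Put

$$s_0=w(P_1)+w(P_2),\qquad s_1=\tau(a,u)+\tau(v,b),\qquad s_2=\tau(a,v)+\tau(u,b).$$

Clearly $s_1\le s_0$. In $G-f$, an $\emptyset$-join and an $auvb$-join have total weight at least $s_0$, as we see by adding $f$ to the latter. The same holds for an $ab$-join and a $uv$-join. Lemma 2.1 therefore gives $s_1\ge\min\{s_0,s_2\}$ and $s_2\ge\min\{s_0,s_1\}=s_1$. Hence $s_1=\min\{s_0,s_2\}$.

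Suppose $s_1=s_0$, so that $P_1$ and $P_2$ are shortest in $G-f$. If $u$ is neither left nor right, then (1) gives

$$\tau(a,v)+w(f)<w(P_1),\qquad \tau(u,b)<w(P_2)+w(f).$$

Thus $s_2<s_0=s_1$, a contradiction. The argument for $v$ is symmetric.

So $s_1=s_2$, that is, $\tau(a,u)-\tau(b,u)=\tau(a,v)-\tau(b,v)$ with all terms finite. By (1), both $h(u)$ and $h(v)$ equal this common value. □

*Proof of Theorem 1.1:* The node $a$ is left and $b$ is right. Let $y$ be the first right node after $a$, and let $x$ be the last left node before $y$. If $x,y$ are consecutive on $P$, we are done.

Otherwise Lemma 2.2 applies to every edge of $P[x,y]$, so $h(x)=h(y)$. This says

$$w(P[a,x])+w(P[y,b])=\lambda(a,y)+\lambda(b,x).$$

Since integer vectors of equal weight are equal, the shortest path from $a$ to $y$ lies in $P[a,x]\cup P[y,b]$. But this set does not connect $a$ to $y$. □

## 3 Finding Optimal T-joins by Comparisons

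Procedure *Concatenate* receives:

- The graph $G$ and a comparison oracle for a conservative 4-cancellative order.

It returns:

- The optimal path $P_{ab}$ for every pair of nodes $a,b$.

Initially each $P_{aa}$ is the one-node path and all other entries are undefined. The following step is performed $n-1$ times.

**Round** For all $a\ne b$ and every edge $uv$, taken in both directions, test whether $P_{au}$ and $P_{vb}$ are defined and node-disjoint. If so, let $Q=P_{au}+uv+P_{vb}$. Set $P_{ab}:=Q$ if $P_{ab}$ is undefined or $Q\prec P_{ab}$.

**Theorem 3.1** *Concatenate is correct and makes $\mathcal O(n^3m)$ comparisons.*

*Proof:* An optimal entry is never replaced. By Theorem 1.2, an optimal path with $k\geq1$ edges consists of an edge and two node-disjoint optimal paths with fewer edges. By induction, it is stored by the end of round $k$. □

**Remark 3.2** *For a weight function, number the edges and break ties by adding $\varepsilon 2^i$ to edge $i$, with $\varepsilon>0$ small. Theorem 1.1 then replaces Theorem 1.2 throughout this section.*

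For $F\subseteq E$, define the *switched order* by $A\prec_F B$ if and only if $A\Delta F\prec B\Delta F$. Switching maps balanced lists to balanced lists, so it preserves $k$-cancellativity. If $F$ is an $S$-join, then $J$ is the $\prec_F$-optimal $T$-join exactly when $J\Delta F$ is the $\prec$-optimal $(S\Delta T)$-join. We can therefore follow the reduction of [3, Section 3].

*Proof of Theorem 1.3:* Start with $J=\{e:\{e\}\prec\emptyset\}$. Every other edge set is improved by adding an edge of $J$ or deleting an edge outside $J$. So $J$ is the least edge set, and it is the optimal $S$-join for its set $S$ of odd-degree nodes.

While $S\neq T$, choose distinct $a,b\in S\Delta T$. The order $\prec_J$ is conservative, so *Concatenate* finds its optimal path $P_{ab}$. Then $J\Delta P_{ab}$ is the optimal $(S\Delta\{a,b\})$-join, and it replaces $J$. After at most $n/2$ such steps, $S=T$.

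For perfect matchings, order edge sets first by cardinality and then by $\prec$. In a balanced list for this order, the two sides of each comparison have equal cardinality. Hence the new order is 4-cancellative. If $G$ has a perfect matching, the optimal $V$-join for the new order is the least one. □

**Remark 3.3** *Taking $T=\emptyset$ tests whether a 4-cancellative order is conservative.*

## 4 A Structure Theorem without Weights

In this section $\prec$ is any 3-cancellative order. We show that an optimal family of joins is built from edges and nested odd cycles. For weights, structures of this kind come from the level sets of the distance function [11] or from blossoms [8]. Here there are no levels to compare, and Lemma 4.2 takes their place.

Call $B-A\in\{0,\pm1\}^E$ *positive* if $A\prec B$. By cancellation this depends only on the vector, and exactly one of $d,-d$ is positive when $d\neq0$. Moreover:

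$$\text{if } d,d' \text{ are positive and } d+d'\in\{0,\pm1\}^E,\text{ then } d+d' \text{ is positive.}\tag{2}$$

### 4.1 Convex Sets

Fix a root $v_o$. Let $J_x$ be the optimal $v_ox$-join, and put $W_{xy}=J_x\Delta J_y$. Thus $W_{xy}\Delta W_{yz}=W_{xz}$.

Each $W_{xy}$ is a path from $x$ to $y$. Indeed, a cycle $C\subseteq W_{xy}$ would give the balanced list $J_x\prec J_x\Delta C$, $J_y\prec J_y\Delta C$. Switching on $J_r$ and moving the root to $r$ leaves all the paths $W_{xy}$ unchanged.

An edge $e=xy$ is *flat* if $W_{xy}=\{e\}$. A nonempty set $D\subseteq V$ is *convex* if $W_{xy}$ lies in $G[D]$ for all $x,y\in D$.

**Remark 4.1** *If $D$ is convex and $t\notin D$, there is $z\in D$ such that $W_{tz}$ meets $D$ only in $z$. For any such $z$ and every $x\in D$, we have $W_{tx}=W_{tz}+W_{zx}$.*

*Proof:* Choose $y\in D$ and let $z$ be the first node of $W_{ty}$ in $D$. The paths $W_{ty}$ and $W_{tz}$ agree outside $G[D]$. So $W_{tz}$ contains $W_{ty}[t,z]$ and therefore equals it. Finally, $W_{tz}$ and $W_{zx}$ have no common edge. □

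### 4.2 Ears

**Lemma 4.2** *Let $D\ne V$ be convex, and suppose no edge leaving $D$ is flat. Then there are distinct edges $e=xv$ and $e'=x'v'$ leaving $D$, with $x,x'\in D$, such that $W_{vv'}=e+W_{xx'}+e'$.*

*Proof:* By switching, assume that the root $r$ is in $D$ and $J_r=\emptyset$. Call the edges leaving $D$ *ports*. For a port $e=x_ev_e$ with $x_e\in D$, put $X_e=J_{x_e}$. This set lies in $G[D]$.

An *ear* with distinct ports $e,e'$ consists of $e$, $e'$ and a $v_ev_{e'}$-join of $G-D$. The port $e$ ranks its ears $N$ according to the sets $X_{e'}+N$, where $e'$ is the other port of $N$. Note that $X_{e'}+N-e$ is an $rv_e$-join.

By Remark 4.1, the path $J_{v_e}$ contains exactly one port $e'$, and $e'\ne e$ because $e$ is not flat. Hence $J_{v_e}=X_{e'}+N-e$, where $N$ is the best ear of $e$. If $N$ is also the best ear of $e'$, the lemma follows by forming $J_{v_e}\Delta J_{v_{e'}}$.

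Call a nonempty set $\Pi$ of ports *closed* if each member has an ear whose other port is in $\Pi$. Each member then *chooses* the other port of its best such ear. Two ports rank their common ears alike, so two ports that choose each other use the same ear. It suffices to prove that every closed set contains two ports that choose each other.

Let $\Pi$ be a minimal counterexample. A cycle of choices is itself a closed set, with the same choices. So $\Pi=\{e_1,\dots,e_k\}$ with $k\ge3$, where $e_i$ chooses $e_{i+1}$ through an ear $N_i$. Indices are taken modulo $k$, and $X_i=X_{e_i}$.

*Claim: if $N_i$ and $N_j$ have no common port, they have no common edge.*

Both parts of Lemma 2.1, applied in $G-D$, give

$$N_i+N_j=K_1+K_2+C.$$

Here $C$ is an $\emptyset$-join, so $\emptyset\preceq C$. The ears $K_1,K_2$ pair up the four ports, with $e_i\in K_1$, and they are disjoint if they pair the ports as $N_i,N_j$ do. Consider the other port of $K_1$.

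*Case 1: it is $e_{i+1}$.* The list $N_i\preceq K_1$, $N_j\preceq K_2$, $\emptyset\preceq C$ is balanced. So $N_i=K_1$ and $N_j=K_2$, and these are disjoint.

*Case 2: it is $e_{j+1}$.* The choices of $e_i$ and $e_j$ give

$$X_{i+1}+N_i\prec X_{j+1}+K_1,\qquad X_{j+1}+N_j\prec X_{i+1}+K_2 .$$

With $\emptyset\preceq C$ these form a balanced list, a contradiction.

*Case 3: it is $e_j$.* The choice of $e_j$ gives $X_{j+1}+N_j\prec X_i+K_1$. If also $X_i+N_i\preceq X_{j+1}+K_2$, then adding $\emptyset\preceq C$ gives a balanced list, which is impossible. So $e_{i+1}$ prefers $K_2$ to $N_i$, which is its best ear to $e_i$.

The set $\{e_{j+1},e_{j+2},\dots,e_i,e_{i+1}\}$ is closed and omits $e_j$. In this set, all ports except $e_{i+1}$ keep their choices, and $e_{i+1}$ does not choose $e_i$. This is a smaller counterexample. The claim is proved.

Since $e_i$ prefers $N_i$ to $N_{i-1}$, the vectors

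$$d_i=(X_{i-1}+N_{i-1})-(X_{i+1}+N_i)$$

are positive. Their sum is zero, which is impossible for $k=3$.

For $k\ge4$, add them in the order $d_1,d_3,d_5,\dots$, followed by $d_2,d_4,\dots$. We check that every partial sum $\sum_{i\in I}d_i$ lies in $\{0,\pm1\}^E$.

- On $G[D]$, the sum telescopes to a vector of the form $X_i-X_j$.
- By the claim, any other edge lies in at most two of the ears, and these are consecutive. Let $\chi$ be the indicator of $I$. The coefficient of the edge is $\chi(i+1)-\chi(i)$ if it lies only in $N_i$, and $\chi(i+2)-\chi(i)$ if it lies in $N_i$ and $N_{i+1}$.

By (2), all partial sums are positive. The last one is zero, a contradiction. □

### 4.3 Merging

**Theorem 4.3** *Let $\prec$ be 3-cancellative. Every partition of $V$ into at least two convex sets contains one of the following:*

*(a) two classes joined by a flat edge;*

*(b) distinct classes $D_0,\dots,D_{2k}$, $k\geq1$, with nodes $p_i,q_i\in D_i$ and edges $e_i=q_{i-1}p_i$ such that, with indices modulo $2k+1$,*

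$$W_{q_{i-1}p_{i+1}}=e_i+W_{p_iq_i}+e_{i+1}\quad\text{for all } i.\tag{3}$$

*In both cases the union of these classes is convex.*

*Proof:* Suppose (a) fails. Each class $D$ selects two edges as in Lemma 4.2. Their outer ends $v,v'$ lie in different classes, since $W_{vv'}$ meets $D$. Join these two classes by a *link* with *center* $D$. There are as many links as classes, so some links form a cycle. Let $\mathcal C$ be the set of their centers.

Go around this cycle, using the paths $W_{vv'}$ along links and paths $W_{xy}$ within classes. The symmetric difference of all these paths is empty. Hence an edge selected by one member of $\mathcal C$ is also selected by another, which must be the class at its other end.

The selected edges therefore form a 2-regular graph on $\mathcal C$, and each link joins the two neighbors of its center. Since these links connect all of $\mathcal C$, the 2-regular graph is a single odd cycle. This is (b).

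In either case, for $s,t$ in the union, $W_{st}$ is a symmetric difference of paths lying in the union. So the union is convex. □

A node $x$ of $W_{st}$ is *regular* for $(s,t)$ if $W_{sx}=W_{st}[s,x]$.

**Corollary 4.4** *Let $v$ be a node of $W_{st}$ that is not regular. There is a convex set $D$, with $s,t\notin D$, that meets $W_{st}$ in a subpath containing $v$ and has the following property. Let $z$ be the end of this subpath nearer to $t$, and let $zz'$ be the next edge of $W_{st}$. Then $z'$ is regular, and $W_{sz}$ ends with the edge $z'z$ and meets $D$ only in $z$.*

*Proof:* Start from the partition into singletons and merge classes by Theorem 4.3 until only $V$ remains. We prove the statement by induction for $s,t$ in a merged class, with $D$ contained in that class. We may assume that $s,t$ lie in different constituents of the class.

In case (a), $W_{st}=W_{sx}+xy+W_{yt}$, where $xy$ is the flat edge. Call both constituents *direct*.

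In case (b), number the constituents so that $s\in D_0$ and $t\in D_j$ with $j$ even. This is possible because the odd cycle can be read in either direction. By (3),

$$W_{st}=W_{sq_0}+e_1+W_{p_1q_1}+e_2+\dots+e_j+W_{p_jt}.\tag{4}$$

Call $D_0,D_2,\dots,D_j$ *direct*.

Suppose $v$ lies in a direct constituent. Let $p$ and $q$ be the first and last nodes of $W_{st}$ in it. Then $W_{st}[p,q]=W_{pq}$, and $W_{sx}=W_{st}[s,p]+W_{px}$ for every $x$ in the constituent. So regularity for $(s,t)$ and for $(p,q)$ agree there, and the set $D$ given by induction for $(p,q)$ works.

Otherwise $v\in D_i$ with $i<j$ odd. Take $D=D_i$, so that $z=q_i$ and $z'=p_{i+1}$. By (4), $z'$ is regular. When the cycle is read in the opposite direction, $D_i$ has even index. So, again by (4), $W_{sz}$ runs through $D_0,D_{2k},\dots,D_{i+1}$ and ends with $e_{i+1}$. □

## 5 Splitting without Weights

### 5.1 Length Four Suffices

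*Proof of the first part of Theorem 1.2:* Let $A_x$ and $B_x$ be the optimal $ax$-join and $bx$-join. Let $f=uv$, $P_1=P[a,u]=A_u$ and $P_2=P[v,b]$. Suppose $B_v\ne P_2$.

Then $v\ne b$, so $A_v\neq A_u+f$ by the choice of $u$. It follows that $f\notin A_v$. Otherwise the balanced list $A_u\preceq A_v-f$, $A_v\preceq A_u+f$ would force $A_v=A_u+f$.

Apply Corollary 4.4 to the family rooted at $a$, with $(s,t)=(a,b)$ and the node $v$. The regular node $z'$ comes after $v$, so it is $b$. By Remark 4.1,

$$A_v \text{ passes through } b.\tag{5}$$

Next apply Corollary 4.4 to the family rooted at $b$, with $(s,t)=(b,a)$ and the node $v$. From now on $D$, $z$, $z'$ and $W$ refer to this application. Thus $b\notin D$, the paths $P[a,z]$ and $B_z$ meet $D$ only in $z$, and $B_x=B_z+W_{zx}$ for all $x\in D$.

If $z=v$, then $z'=u$, and $f$ lies in both $B_u$ and $B_v$. This gives the balanced list

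$$A_v\prec A_u+f,\qquad A_u\preceq A_v+f,\qquad B_v\preceq B_u-f,\qquad B_u\preceq B_v-f,$$

a contradiction. So $z\ne v$, and $P[z,v]$ lies in $G[D]$ and contains $u$.

The list $A_u\preceq P[a,z]+W_{zu}$, $B_u\preceq B_z+P[z,u]$ is balanced. Hence $W_{zu}=P[z,u]$, and in particular $f\notin B_u$.

Put $A'=P[a,z]+W_{zv}$. This is an $av$-join that avoids $b$, so by (5) it differs from $A_v$. Therefore

$$A_v\prec A',\qquad A'+B_u=P_1+B_v.\tag{6}$$

By Lemma 2.1, $A_v+B_u=X+Y$, where $X,Y$ avoid $f$ and are as in one row of the following table.

| $X$ | $Y$ | Comparisons |
|---|---|---|
| $au$-join | $bv$-join | $A_v\prec A'$, $\ P_1\preceq X$, $\ B_v\preceq Y$ |
| $\emptyset$-join | $auvb$-join | $A_v\prec A'$, $\ \emptyset\preceq X$, $\ P\preceq Y+f$, $\ B_v\preceq P_2$ |
| $uv$-join | $ab$-join | $A_v\prec A'$, $\ \emptyset\preceq X+f$, $\ P\preceq Y$, $\ B_v\preceq P_2$ |

By (6) and $P=P_1+f+P_2$, each list is balanced. Each has at most four comparisons, one of them strict. This is a contradiction. □

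### 5.2 Length Three Does Not

We start from a weight function and resolve its ties in a way that no weights can, as in the examples of [9].

*Proof of the second part of Theorem 1.2:* Take two triangles $apq$ and $bp'q'$, a path $pup'$ and an edge $qq'$. Define weights $w$ and four vectors as follows.

| | $ap$ | $aq$ | $pq$ | $pu$ | $up'$ | $p'q'$ | $bq'$ | $bp'$ | $qq'$ |
|---|---|---|---|---|---|---|---|---|---|
| $w$ | −2 | 2 | 2 | 1 | 1 | 2 | 2 | −2 | −2 |
| $c_1$ | 1 | 1 | 0 | 1 | 1 | 0 | 1 | 1 | 1 |
| $c_2$ | 0 | 0 | 1 | −1 | −1 | 1 | 0 | 0 | 1 |
| $c_3$ | 0 | 0 | 1 | −1 | 1 | 0 | 1 | 1 | 1 |
| $c_4$ | 1 | 1 | 0 | 1 | −1 | 1 | 0 | 0 | 1 |

The vectors $c_i$ have weight zero and span the space

$$L=\{(s,s,t,s-t,s'-t',t',s',s',r):\ s+t=s'+t'=r\}.$$

For a vector of $L\cap\{0,\pm1\}^E$, the bounds $|s\pm t|\le1$ and $|s'\pm t'|\leq1$ force $|s|+|t|\le1$ and $|s'|+|t'|\le1$. So the nonzero vectors of this kind are exactly the $\pm c_i$.

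Choose linear forms $\ell_1,\dots,\ell_6$ with common kernel $L$. Declare $d\in\{0,\pm1\}^E\setminus L$ positive if the first nonzero number among $w(d),\ell_1(d),\dots,\ell_6(d)$ is positive. In $L$, declare $c_1,c_2,-c_3,-c_4$ positive.

Property (2) is clear when one of the two summands is outside $L$. The sum of two positive vectors of $L$ is nonzero and has even last coordinate, so it is not in $\{0,\pm1\}^E$. Thus (2) holds. Setting $A\prec B$ when $B-A$ is positive therefore defines a 3-cancellative total order.

Every nonempty $\emptyset$-join has positive weight except the cycle $c_1$, which is a positive vector. So $\prec$ is conservative. The paths from $a$ to $b$ of minimum weight are $P=apup'b$ and $apqq'p'b=P+c_2$. So $P$ is optimal.

Deleting $ap$ leaves $P[p,b]$, of weight $0$, whereas $paqq'p'b$ has weight $-2$. Deleting $pu$ leaves $P[u,b]$, and the path $upaqq'p'b=P[u,b]+c_4$ precedes it. The edges $p'b$ and $up'$ are handled symmetrically, with $c_3$ in place of $c_4$. □

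**Remark 5.1** *The identity $c_1+c_2=c_3+c_4$ is a violation of cancellation of length four. The example shows that four is the exact length needed for the splitting theorem. We do not know whether another algorithm extends Theorem 1.3 to all 3-cancellative orders.*
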